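# Sample Complexity of Tensor Completion with Trainable Subspaces: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Long, Zhu, Liu, Comon and Liu bounded the Rademacher complexity of a tensor completion model with one component in trained subspaces and one residual component, each under a trace norm constraint. Their proof uses the contraction principle, unfoldings along all modes, and a complexity theorem for matrix trace norm balls. In this paper, all three are replaced by the Cauchy–Schwarz inequality, applied to the tensor of losses. In their setting of orthonormal subspace bases and a Lipschitz loss, we obtain the bound $\delta\rho/\sqrt n$ for every sample of $n$ entries, where $\delta$ is the Lipschitz constant and $\rho$ is the sum of the two trace norm radii. For order and subspace dimension at least two, this implies their bound with both constants equal to one, and removes its factors of order and logarithmic dimension. The constant in our bound is the best possible. For i.i.d. sampling and a bounded loss, the same idea gives a risk bound without symmetrization. We also prove their trace norm identity without Kronecker products, and use the classical contraction step in a separate refinement that accounts for the row norms of the bases.**

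***Index Terms*—tensor completion, subspace information, sample complexity, Rademacher complexity, trace norm**

## I. Introduction

Tensor completion estimates a multiway array from some of its entries. Auxiliary data often indicate subspaces near which the array should lie. Long et al. [1] use this information by learning a matrix $\mathbf A_d\in\mathbb R^{I\times K}$ with orthonormal columns for each of the $D$ modes, and fitting

$$\mathcal F=\mathcal G\times_1\mathbf A_1\cdots\times_D\mathbf A_D+\mathcal Y \tag{1}$$

under the constraints

$$\|\mathcal G\|_*\le\sqrt{R_{\mathcal G}}\,G,\qquad \|\mathcal Y\|_*\le\sqrt{R_{\mathcal Y}}\,Y. \tag{2}$$

Here $R_{\mathcal G},R_{\mathcal Y}$ are rank parameters and $G,Y$ are Frobenius scale parameters.

The main theoretical result of that paper is its sample complexity estimate [1, Lemma 2]. For $n$ observations and a $\delta$-Lipschitz loss, it states that the Rademacher complexity $\mathfrak R$ of the model satisfies

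$$\mathbb E_{\mathbb O}[\mathfrak R]\le \delta C_{\mathcal G}G\sqrt{\frac{DR_{\mathcal G}\log K}{n}}+\delta C_{\mathcal Y}Y\sqrt{\frac{DR_{\mathcal Y}\log I}{n}} \tag{3}$$

with constants $C_{\mathcal G},C_{\mathcal Y}$. The model also rests on a trace norm identity [1, Theorem 1]. We prove both results.

The proof of (3) in [1] removes the loss by contraction and then bounds linear functionals on trace norm balls. This raises two questions:

- Does (3) need a theorem about trace norm balls?
- Does the loss have to be removed at all?

The answer to both is no. Every feasible tensor lies in one Frobenius ball. The loss acts entry by entry, so the tensor of centered losses also lies in a Frobenius ball. The Rademacher sum is the inner product of this tensor with a tensor of random signs, and the Cauchy–Schwarz inequality bounds it.

### A. Contributions

1) For orthonormal bases and a Lipschitz loss, we give a self-contained proof of a few lines that $\mathfrak R\le\delta(\sqrt{R_{\mathcal G}}G+\sqrt{R_{\mathcal Y}}Y)/\sqrt n$ for every sample. When $D,K\ge2$, this gives (3) with $C_{\mathcal G}=C_{\mathcal Y}=1$.
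2) For i.i.d. sampling and a loss that is also bounded, we derive the risk bound and the sample complexity directly. McDiarmid's inequality is the only outside result used.

The derivation in [1] absorbs the row norms of the $\mathbf A_d$ into $C_{\mathcal G}$, although its statement does not display them. Proposition 1 recovers this dependence too. That supplement uses the classical contraction step, which we prove in full, and we claim no new method for it.

### B. Paper organization

Section II fixes the notation, states the trace norm identity and reviews earlier arguments. Section III states the complexity bounds. Section IV gives an equality case and explains what the bounds mean. Section V concludes, and the appendices contain the proofs.

## II. Notations and preliminaries

### A. Notations

Table I collects the symbols. Logarithms are natural.

**TABLE I. Symbols.**

| Symbol | Meaning |
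|---|---|
| $\omega=(i_1,\dots,i_D)$ | position of an entry |
| $\mathcal E_\omega$ | tensor with $1$ at $\omega$ and $0$ elsewhere |
| $\mathbb O=(\omega_1,\dots,\omega_n)$ | observed positions, repetitions allowed |
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert_{\mathrm F}$ | entrywise inner product and its norm |
| $\mathbf X_{(d)}$ | mode-$d$ unfolding of $\mathcal X$ |
| $h_1,\dots,h_n$ | independent uniform signs |

### B. Preliminaries on tensor operations

**Definition 1 (Fibers and mode products).** A mode-$d$ fiber is a vector obtained by fixing all indices except the $d$th. These fibers are the columns of $\mathbf X_{(d)}$. The product $\mathcal X\times_d\mathbf A$ multiplies each of them by $\mathbf A$. We abbreviate $\mathcal G\times_1\mathbf A_1\cdots\times_D\mathbf A_D$ to $[\![\mathcal G;\mathbf A_1,\dots,\mathbf A_D]\!]$.

**Definition 2 (Tensor trace norm [2]).** Given weights $\alpha_d\ge0$ with sum one, put $\|\mathcal X\|_*=\sum_d\alpha_d\|\mathbf X_{(d)}\|_*$, where the trace norm of a matrix is the sum of its singular values.

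The singular values of each unfolding are nonnegative and have Euclidean norm $\|\mathcal X\|_{\mathrm F}$. Hence, for any weights,

$$\|\mathcal X\|_{\mathrm F}\le\|\mathcal X\|_*. \tag{4}$$

If $\mathbf A$ has orthonormal columns, it preserves the length of each fiber, so

$$\|\mathcal X\times_d\mathbf A\|_{\mathrm F}=\|\mathcal X\|_{\mathrm F}. \tag{5}$$

Our main proof needs no other tensor algebra. The following identity is not used in it.

**Theorem 1 ([1, Theorem 1]).** *Let $\mathcal X=[\![\mathcal G;\mathbf A_1,\dots,\mathbf A_D]\!]$, where each $\mathbf A_d\in\mathbb R^{I_d\times K_d}$ has orthonormal columns. Then $\mathbf X_{(d)}$ and $\mathbf G_{(d)}$ have the same nonzero singular values for every $d$. In particular, $\|\mathcal X\|_*=\|\mathcal G\|_*$ when both norms use the same weights.*

*Proof:* See Appendix A.

The column space hypothesis in [1] holds automatically. For third-order tensors, the identity appears earlier in Shang, Cheng and Cheng [3, Theorem 1].

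### C. Related works

*1) Arguments that remove the loss:* Chiang, Hsieh and Dhillon [4] analyzed the matrix version of (1). Their approach and that of [1] combine Rademacher contraction [5], [6] with the bound of Kakade, Sridharan and Tewari [7] for linear predictors.

A shorter route can be assembled from standard results. One applies contraction, then (4), then the second moment bound for Hilbert balls of Bartlett and Mendelson [8]. This is the simplest alternative we know. Our proof keeps its second moment computation and eliminates contraction, which is its only nontrivial step. Table II compares the three routes.

**TABLE II. Ingredients of proofs of (3).**

| Ingredient | Proof in [1] | Route through [8] | Appendix B |
|---|---|---|---|
| Contraction principle | yes | yes | no |
| Complexity theorem for trace norm balls | yes | no | no |
| Kronecker formulas for unfoldings | yes | no | no |
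| Cauchy–Schwarz and a second moment | not directly | yes | yes |

*2) Arguments that use the finite index set:* Shamir and Shalev-Shwartz [9] collect the Rademacher signs by matrix entry. They treat frequently observed entries directly through the loss, and the others through contraction and a random matrix estimate. We borrow their grouping of signs. Shamir, Sabato and Tishby [10] obtain generalization bounds from the dimension-free Euclidean convergence of an empirical distribution, a fact we use in Corollary 1. These ingredients are therefore known. Our observation is that, applied to the centered loss tensor, they prove the whole of (3).

*3) Finer guarantees:* Ledent et al. [11] obtain sharper dependence on the feature dimension in inductive matrix completion. Li and Ng [12] prove recovery guarantees for a different tensor estimator, under incoherence and an accurate subspace along one mode. These are different statements from (3), and we do not reprove them.

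## III. Proposed analysis

### A. Model and assumptions

Fix a target tensor $\mathcal X\in\mathbb R^{I\times\cdots\times I}$ of order $D$ and matrices $\mathbf A_d\in\mathbb R^{I\times K}$. As in the model and algorithm of [1], the $\mathbf A_d$ have orthonormal columns. Only Proposition 1 drops this assumption.

Let $\mathbb F$ be the set of tensors (1) that satisfy (2). It contains the zero tensor. Put

$$\rho_{\mathcal G}=\sqrt{R_{\mathcal G}}\,G,\qquad \rho_{\mathcal Y}=\sqrt{R_{\mathcal Y}}\,Y,\qquad \rho=\rho_{\mathcal G}+\rho_{\mathcal Y}.$$

For a loss $\mathrm L$, write $\ell_\omega(t)=\mathrm L(t,\mathcal X(\omega))$. We assume that each $\ell_\omega$ is $\delta$-Lipschitz on the set of feasible values $\{\mathcal F(\omega):\mathcal F\in\mathbb F\}$. This set is bounded, so the squared loss of [1] is included.

The Rademacher complexity on the sample $\mathbb O$ is

$$\mathfrak R=\mathbb E_h\sup_{\mathcal F\in\mathbb F}\frac1n\sum_{j=1}^n h_j\,\ell_{\omega_j}(\mathcal F(\omega_j)).$$

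For distinct positions, the $h_j$ are the observed entries of the sign tensor in [1]. For repeated positions, each observation has its own sign, as usual.

### B. Bound on the Rademacher complexity

**Theorem 2.** *For orthonormal bases, a $\delta$-Lipschitz loss and every sample of $n\ge1$ positions,*

$$\mathfrak R\le\frac{\delta\rho}{\sqrt n}=\delta G\sqrt{\frac{R_{\mathcal G}}n}+\delta Y\sqrt{\frac{R_{\mathcal Y}}n}. \tag{6}$$

*Consequently, if $D\ge2$ and $K\ge2$, then (3) holds with $C_{\mathcal G}=C_{\mathcal Y}=1$ for every distribution of $\mathbb O$.*

*Proof:* See Appendix B.

The condition $K\ge2$ is implicit in (3), which can fail when $\log K=0$ (Section IV-A). By (6), we have $\mathfrak R\le\varepsilon$ as soon as

$$n\ge4\delta^2\varepsilon^{-2}\max(G^2R_{\mathcal G},\,Y^2R_{\mathcal Y}).$$

For fixed $\delta$ and $\varepsilon$, this is the threshold $\max(G^2DR_{\mathcal G}\log K,\,Y^2DR_{\mathcal Y}\log I)$ of [1, eq. (33)], up to a constant and without the factors $D\log K$ and $D\log I$.

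### C. Bound on the expected risk

Now let the positions be drawn independently from any distribution $\mathcal P$, viewed as a tensor of probabilities. The bases are fixed before sampling. Define

$$\mathrm{Risk}(\mathcal F)=\sum_\omega\mathcal P(\omega)\,\ell_\omega(\mathcal F(\omega)),\qquad \widehat{\mathrm{Risk}}(\mathcal F)=\frac1n\sum_{j=1}^n\ell_{\omega_j}(\mathcal F(\omega_j)).$$

**Corollary 1.** *Under the assumptions of Theorem 2 and i.i.d. sampling, suppose that the loss lies in $[0,B]$ on feasible values. For $0<C<1$, with probability at least $1-C$, every $\mathcal F\in\mathbb F$ satisfies*

$$\mathrm{Risk}(\mathcal F)\le\widehat{\mathrm{Risk}}(\mathcal F)+\frac{\delta\rho}{\sqrt n}+B\sqrt{\frac{\log(1/C)}{2n}}. \tag{7}$$

*The last two terms sum to at most $\varepsilon$ when*

$$n\ge\varepsilon^{-2}\max\big(16\delta^2G^2R_{\mathcal G},\ 16\delta^2Y^2R_{\mathcal Y},\ 2B^2\log(1/C)\big).$$

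*Proof:* See Appendix C.

The usual passage through Rademacher complexity [1, Lemma 1] would put a factor of two on $\delta\rho/\sqrt n$.

### D. Dependence on the subspace bases

For $\omega=(i_1,\dots,i_D)$, let $\mathcal A_\omega$ be the outer product of the rows $\mathbf A_1(i_1,:),\dots,\mathbf A_D(i_D,:)$. Set

$$\mu^2=\frac1n\sum_{j=1}^n\|\mathcal A_{\omega_j}\|_{\mathrm F}^2.$$

**Proposition 1.** *For arbitrary matrices $\mathbf A_d$, a $\delta$-Lipschitz loss and every sample,*

$$\mathfrak R\le\frac{\delta(\mu\rho_{\mathcal G}+\rho_{\mathcal Y})}{\sqrt n}. \tag{8}$$

*Proof:* See Appendix D.

If all rows have norm at most $A$, then $\mu\le A^D$. For $D\ge2$ and $K,I\ge2$, it follows that (3) also holds with $C_{\mathcal G}=A^D$ and $C_{\mathcal Y}=1$. The factor $A^D$ is the one absorbed into the constant in [1, Appendix B].

## IV. Example and discussions

### A. An equality case

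Let each $\mathbf A_d$ consist of the first $K$ columns of the identity. Take $n\le K$ and $\omega_j=(j,1,\dots,1)$. Let every entry of $\mathcal X$ equal $-\rho$, and let $\mathrm L(t,x)=\delta|t-x|$.

Given the signs, put $\mathcal U=n^{-1/2}\sum_jh_j\mathcal E_{\omega_j}$. Each unfolding of $\mathcal U$ has rank one and Frobenius norm one, so $\|\mathcal U\|_*=1$. Choose $\mathcal Y=\rho_{\mathcal Y}\mathcal U$, and let $\mathcal G$ be the leading $K\times\cdots\times K$ block of $\rho_{\mathcal G}\mathcal U$. Then $\mathcal F=\rho\,\mathcal U$ is feasible, and

$$\frac1n\sum_jh_j\,\ell_{\omega_j}(\mathcal F(\omega_j))=\frac{\delta\rho}{\sqrt n}+\frac{\delta\rho}{n}\sum_jh_j.$$

The last term has mean zero, so equality holds in (6). Thus its constant cannot be lowered under the stated assumptions. The case $K=n=1$, $Y=0$, $\delta\rho>0$ shows why (3) excludes $K=1$.

### B. Discussions

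*1) The ranks:* The feasible set in [1] is defined by (2), and we have bounded that whole set. If the constraints $\|\mathcal G\|_{\mathrm F}\le G$ and $\|\mathcal Y\|_{\mathrm F}\le Y$ are imposed as well, the same proof works with $\rho=G+Y$. The ranks then disappear from the bound.

*2) The scale:* The rate $O(\max(R_{\mathcal G}\log K,R_{\mathcal Y}\log I))$ in [1] treats $G$ and $Y$ as constants. If a feasible target has root mean square entry $\sigma>0$, then $\rho\ge\sigma I^{D/2}$. The right side of (6) is then smaller than $\delta\sigma$ only when $n>I^D$. Neither (6) nor (3) with absolute constants should be read as a guarantee of recovery from logarithmically many entries.

*3) The benefit of subspaces:* This benefit is carried by $\mu$. For orthonormal bases and uniform sampling, $\mathbb E\mu^2=\prod_d(\|\mathbf A_d\|_{\mathrm F}^2/I)=(K/I)^D$. In the fully shared case $Y=0$, with $G=\sigma I^{D/2}$, Proposition 1 gives

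$$\mathbb E_{\mathbb O}[\mathfrak R]\le\delta\sigma\sqrt{R_{\mathcal G}K^D/n},$$

in which the ambient size $I$ no longer appears.

## V. Conclusions

For orthonormal bases and a Lipschitz loss, the sample complexity bound of Long et al. follows from the fact that the centered loss tensors lie in a Frobenius ball. This argument needs neither contraction nor estimates for trace norm balls, and it removes the order and logarithmic factors. With i.i.d. sampling and a bounded loss, it also gives the risk bound directly. We use contraction only to display the dependence on the rows of the bases.

## Appendix A. Proof of Theorem 1

It suffices to consider a single product $\times_e\mathbf A_e$. It preserves all inner products between mode-$e$ fibers.

These fibers are the columns of the mode-$e$ unfolding, so the Gram matrix of those columns is unchanged. For $d\ne e$, the inner product of two rows of the mode-$d$ unfolding is a sum of inner products of mode-$e$ fibers, so the Gram matrix of those rows is unchanged. Either Gram matrix determines the nonzero singular values. ∎

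## Appendix B. Proof of Theorem 2

For $\mathcal F\in\mathbb F$, define the centered loss tensor by

$$\mathcal C_{\mathcal F}(\omega)=\ell_\omega(\mathcal F(\omega))-\ell_\omega(0).$$

Each entry satisfies $|\mathcal C_{\mathcal F}(\omega)|\le\delta|\mathcal F(\omega)|$. By (5), (4) and (2),

$$\|\mathcal C_{\mathcal F}\|_{\mathrm F}\le\delta\|\mathcal F\|_{\mathrm F}\le\delta\big(\|\mathcal G\|_{\mathrm F}+\|\mathcal Y\|_{\mathrm F}\big)\le\delta\rho. \tag{9}$$

Let $\mathcal S=\sum_jh_j\mathcal E_{\omega_j}$. Since $\mathbb E[h_jh_k]=0$ for $j\ne k$, we have $\mathbb E\|\mathcal S\|_{\mathrm F}^2=n$. The sum $\sum_jh_j\ell_{\omega_j}(0)$ has mean zero and does not depend on $\mathcal F$, so subtracting it leaves $\mathfrak R$ unchanged. By the Cauchy–Schwarz inequality,

$$n\mathfrak R=\mathbb E\sup_{\mathcal F\in\mathbb F}\langle\mathcal S,\mathcal C_{\mathcal F}\rangle\le\delta\rho\,\mathbb E\|\mathcal S\|_{\mathrm F}\le\delta\rho\sqrt n.$$

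This is (6). If $D,K\ge2$, then $D\log I\ge D\log K\ge2\log2>1$, and averaging (6) over $\mathbb O$ gives (3). ∎

## Appendix C. Proof of Corollary 1

Let $\mathcal W=\mathcal P-\frac1n\sum_j\mathcal E_{\omega_j}$. The tensors $\mathcal E_{\omega_j}$ are independent, with mean $\mathcal P$ and norm one. Hence

$$\mathbb E\mathcal W=0,\qquad \mathbb E\|\mathcal W\|_{\mathrm F}^2=\frac{1-\|\mathcal P\|_{\mathrm F}^2}{n}\le\frac1n.$$

Put

$$\Phi=\sup_{\mathcal F\in\mathbb F}\big(\mathrm{Risk}(\mathcal F)-\widehat{\mathrm{Risk}}(\mathcal F)\big)=\sum_\omega\mathcal W(\omega)\ell_\omega(0)+\sup_{\mathcal F\in\mathbb F}\langle\mathcal W,\mathcal C_{\mathcal F}\rangle.$$

The first term on the right has mean zero. By (9) and Cauchy–Schwarz, $\mathbb E\Phi\le\delta\rho/\sqrt n$.

McDiarmid's inequality [13] states the following. If a function $\Phi$ of $n$ independent variables changes by at most $c$ when one variable is changed, then

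$$\Pr(\Phi>\mathbb E\Phi+t)\le\exp\big(-2t^2/(nc^2)\big)\qquad(t>0).$$

Here $c=B/n$, and the choice $t=B\sqrt{\log(1/C)/(2n)}$ gives (7). The stated lower bound on $n$ makes each of the last two terms of (7) at most $\varepsilon/2$. ∎

## Appendix D. Proof of Proposition 1

We use the standard two-point proof of contraction [5], [6]. Let $u$ be a bounded function on $\mathbb F$, let $\omega$ be a position, and let $h$ be a uniform sign. Then

$$\begin{aligned}
\mathbb E_h\sup_{\mathcal F}\big[u(\mathcal F)+h\,\ell_\omega(\mathcal F(\omega))\big]
&=\tfrac12\sup_{\mathcal F,\mathcal F'}\big[u(\mathcal F)+u(\mathcal F')+\ell_\omega(\mathcal F(\omega))-\ell_\omega(\mathcal F'(\omega))\big]\\
&\le\tfrac12\sup_{\mathcal F,\mathcal F'}\big[u(\mathcal F)+u(\mathcal F')+\delta|\mathcal F(\omega)-\mathcal F'(\omega)|\big]\\
&=\mathbb E_h\sup_{\mathcal F}\big[u(\mathcal F)+h\,\delta\mathcal F(\omega)\big].
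\end{aligned}$$

The last equality holds because exchanging $\mathcal F$ and $\mathcal F'$ allows the absolute value to be dropped.

Apply this to $h_1,\dots,h_n$ in turn, each time conditioning on the other signs. Since $\mathcal F(\omega)=\langle\mathcal G,\mathcal A_\omega\rangle+\langle\mathcal Y,\mathcal E_\omega\rangle$, inequality (4) and Cauchy–Schwarz give

$$\begin{aligned}
n\mathfrak R&\le\delta\,\mathbb E\sup_{\mathcal F}\sum_jh_j\mathcal F(\omega_j)\\
&\le\delta\rho_{\mathcal G}\,\mathbb E\Big\|\sum_jh_j\mathcal A_{\omega_j}\Big\|_{\mathrm F}+\delta\rho_{\mathcal Y}\,\mathbb E\Big\|\sum_jh_j\mathcal E_{\omega_j}\Big\|_{\mathrm F}.
\end{aligned}$$

The two norms have second moments $n\mu^2$ and $n$, respectively. This proves (8). ∎
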